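# The Smallest Mini-Batch for Solving Nonlinear PDEs with Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mini-batch method of Yang and Owhadi solves a nonlinear partial differential equation (PDE) with a Gaussian process (GP) while inverting covariance matrices of only $M$ collocation points. Its error bound contains a term of order $1/M$, which suggests that $M$ must grow for the method to converge. We determine when this is true for uniformly sampled batches. The answer depends on which derivatives are stored at each point, a choice that has no effect on the full-batch method. For $-\Delta u+u^3=f$ in the plane with a Gaussian kernel, no fixed batch size suffices for generic data if one stores $(u,\Delta u)$. The smallest sufficient size is three if the gradient is also stored, and two if the Hessian is stored as well. If all derivatives up to order $m$ are stored and the kernel has smoothness $\nu\le\infty$, batches of two suffice in dimensions $d\le 2\min\{\nu,2m\}-4$, even for fully nonlinear equations. In every higher dimension, no fixed batch size suffices.

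## 1. Introduction

This paper asks how many points a mini-batch must contain for a GP solver to converge to the solution of a PDE. The GP method of [8] attaches to each collocation point $x_i$ a vector $z_i$, which stands for the value and some derivatives of the unknown function at $x_i$. The PDE constrains each $z_i$ separately. The points are coupled only through the quadratic form $z^TK^{-1}z$, where $K$ is the covariance matrix of the measurements at all $N$ points.

To avoid inverting $K$, Yang and Owhadi [17] draw a batch $I$ of $M$ indices and take a proximal step on

$$
J(z;I)=z_I^T(K_{II}+\eta\,\mathrm{Id})^{-1}z_I+\frac1{\lambda M}\sum_{i\in I}F(x_i,z_i)^2. \tag{1.1}
$$

Here $F$ is the residual of the equation, $\lambda$ is a regularization parameter, and $\eta$ is a nugget. For uniform batches, they bound a stationarity measure of the full-batch problem by $O(1/k+1/M)$ after $k$ steps. The bound does not say whether a fixed $M$ prevents convergence to the solution of the PDE as $N\to\infty$ and $\lambda,\eta\to0$.

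We answer this question for the minimizers of the average of (1.1) over batches, which is the objective the iteration actually descends. Let $d\ge2$ be the dimension and $\nu$ the smoothness of the kernel, with $\nu=\infty$ for the Gaussian kernel. We consider four choices of stored quantities, which we call designs, and assign to each a threshold $M_*$.

| Design | Stored at interior points | Range | $M_*$ |
|---|---|---|---|
| (L) | $u,\ \Delta u$ | $\nu>2$ | $\infty$ |
| (G) | $u,\ \nabla u,\ \Delta u$ | $d=2,\ \nu>4$ | $3$ |
| (J$_m$), $m\ge2$ | all derivatives of order $\le m$ | $\nu>m,\ d\le2\min\{\nu,2m\}-4$ | $2$ |
| (J$_m$), $m\ge2$ | all derivatives of order $\le m$ | $\nu>m,\ d>2\min\{\nu,2m\}-4$ | $\infty$ |
| (B) | $u,\ \partial_1u,\ \partial_2u,\ \partial_2^2u$ | $d=2,\ \nu>4$ | $2$ |

Theorem 3.7 shows that batch sizes with $\liminf M_N\ge M_*$ give convergence for every uniquely solvable second-order equation in the stored quantities whose solution lies in the native space of the kernel. Theorem 3.8 and Subsection 4.2 show that every entry of the table is sharp. Designs (L) and (B) are the standard ones for the two test equations of [17], which therefore behave in opposite ways.

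The mechanism is that a batch occasionally contains nearly coincident points. In design (J$_m$), two points lie within distance $r$ with probability of order $r^d$. An incorrect Hessian then costs about $r^{4-2\min\{\nu,2m\}}$. If the expected cost diverges, these rare batches force the stored quantities to be true derivatives. The harder direction is to show that, when the expected cost for pairs converges, no larger cluster helps.

To our knowledge, earlier guarantees for mini-batch GP methods become exact only as the batch size grows. This is so for [17], for hyperparameter learning in [7], and for the recent analysis of latent variables in [6], which assumes a rate of decay of the bias and motivates growing batches. The collocation theory in [1, 2, 8] concerns the full covariance matrix.

Section 2 sets up the averaged objective. Section 3 contains the analysis, with three proofs deferred to Appendix A. Section 4 treats the two test equations, and Section 5 discusses what remains open.

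**Other related work.** That a finite singular integral can force a differential identity is an idea of Brezis [5]. Bojarski, Ihnatsyeva and Kinnunen [4] extended it to Whitney jets using Taylor remainders. We use the classical Hermite–Obreshkov two-point formula instead, whose higher order gives the sharp dimension. Kergin interpolation [15, 16] was used to handle colliding points of Gaussian fields in [13]. Projection of nodes onto a separating direction appears, for example, in [11]. We compare discrete and continuous fields through measures on their graphs, as in [12].

**Notations.** We write $A\lesssim B$ if $A\le CB$ with $C$ independent of the points and data in the estimate. For a vector $z$ of stored quantities, $z_\alpha$ is the entry standing for $\partial^\alpha u$. The entry $z_\Delta$ is the stored Laplacian, or the trace of the stored Hessian.

## 2. The Objective of the Mini-Batch Method

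### 2.1. The Collocation Problem

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, and let $\Gamma\subset\partial\Omega$ be closed with positive surface measure. Let $\mu$ be a mixture, with positive weights, of the uniform distributions on $\Omega$ and $\Gamma$. The points $x_1,x_2,\dots$ are independent with law $\mu$.

The kernel $\kappa$ is Gaussian or Matérn, and $\mathcal U$ is its reproducing kernel Hilbert space on $\mathbb R^d$. In the Matérn case, $\mathcal U=H^{\nu+d/2}(\mathbb R^d)$ with an equivalent norm. In both cases, the spectral density satisfies

$$
\hat\kappa(\xi)\lesssim(1+|\xi|)^{-2\nu'-d}\quad\text{for every finite }\nu'\le\nu. \tag{2.1}
$$

Fix a row of the table, and let $\Phi_xu$ be the vector of quantities stored at $x$. On $\Gamma$, design (J$_m$) stores the same derivatives as in $\Omega$, and the other designs store only $u(x)$. For those designs we put $m=2$. The problem is

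$$
F(x,\Phi_xu)=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\Gamma, \tag{2.2}
$$

where $F$ is continuous up to $\partial\Omega$ and involves only entries of order at most two. At boundary collocation points we set $F(x,z)=z_0-g(x)$.

Let $\mathcal W$ be the set of $u\in H^1(\Omega)$ whose stored derivatives of order at most two lie in $L^2(\Omega)$.

**Assumption 1.** Problem (2.2) has a solution $u^*\in\mathcal U$. It has no other solution in $\mathcal W$, where the equation holds almost everywhere and the boundary condition holds in the trace sense.

### 2.2. The Averaged Objective

For a finite list of points $\mathbf x=(x_l)$ with data $\mathbf z=(z_l)$, define

$$
q_\eta(\mathbf x,\mathbf z)=\min_{u\in\mathcal U}\Big\{\|u\|_{\mathcal U}^2+\frac1\eta\sum_l|\Phi_{x_l}u-z_l|^2\Big\},
$$

$$
q(\mathbf x,\mathbf z)=\inf\big\{\|u\|_{\mathcal U}^2:\ \Phi_{x_l}u=z_l\text{ for all }l\big\}.
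$$

By the representer formula, $q_\eta$ is the first term of (1.1). It is continuous, it increases when points are added, and it increases to $q$ as $\eta\downarrow0$. The Cauchy–Schwarz inequality gives

$$
|z_1|^2\le(C+\eta)\,q_\eta(\mathbf x,\mathbf z). \tag{2.3}
$$

The iteration of [17], with its penalty parameter $\beta$ expressed through $\eta=\lambda M/\beta$, is

$$
z^{k+1}\in\operatorname{argmin}_z\Big\{\frac\lambda2J(z;I_k)+\frac{\gamma_k}2|z-z^k|^2\Big\},
$$

where $I_k$ consists of $M$ independent uniform indices. This is the stochastic proximal point method for

$$
J_N(z)=E_I\,q_\eta(x_I,z_I)+\frac1{\lambda N}\sum_{i=1}^NF(x_i,z_i)^2. \tag{2.4}
$$

By (2.3), $J_N$ is coercive, so it has minimizers. Testing with $z_i=\Phi_{x_i}u^*$ gives $\min J_N\le\|u^*\|_{\mathcal U}^2$. The algorithm in [17] also confines $z$ to a compact box. We take the box large enough to contain all minimizers, and omit it.

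**Remark 2.1.** If $F$ is affine in $z$, then $J_N$ is strictly convex. When $\sum\gamma_k^{-1}=\infty$ and $\sum\gamma_k^{-2}<\infty$, the iterates converge almost surely to its minimizer [3]. For smooth nonlinear $F$, the available guarantee is approximate stationarity for $J_N$ [9]. As in [8], we study minimizers, although our convergence theorem needs only a bounded objective value.

From now on $\lambda_N,\eta_N\to0$ at arbitrary rates, and $M=M_N$. We measure the error by

$$
\operatorname{err}_N(z)=\frac1N\sum_{i=1}^N|z_{i,0}-u^*(x_i)|.
$$

## 3. The Convergence Analysis

We first pass to a continuum energy. We then show that finite energy forces the stored quantities to be derivatives if $M\ge M_*$, and that it does not if $M<M_*$.

### 3.1. Prerequisites

Let $S$ be the space of pairs $(x,z)$, formed as the disjoint union of an interior part over $\overline\Omega$ and a boundary part over $\Gamma$. Let $\mathcal P$ be the set of probability measures on $S$ with first marginal $\mu$. For $\pi\in\mathcal P$, put

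$$
\mathcal E_M(\pi)=\int q\,d\pi^{\otimes M}.
$$

This energy increases with $M$. A *field* is a measurable map $x\mapsto z(x)$, identified with the law of $(x,z(x))$. If $\mathcal E_M(\pi)<\infty$, then $z\in L^2(\pi)$ by (2.3). The conditional mean $\bar z(x)$ is then a field, and Jensen's inequality gives $\mathcal E_M(\bar z)\le\mathcal E_M(\pi)$.

We work on the almost sure event that the empirical measures of the $x_i$ converge weakly to $\mu$ on each of the two parts.

**Lemma 3.1.** *Suppose that $J_N(z^N)\le\Lambda+o(1)$ along a subsequence. Along a further subsequence, $\pi_N=\frac1N\sum_i\delta_{(x_i,z_i^N)}$ converges weakly to some $\pi\in\mathcal P$. Moreover, $F=0$ holds $\pi$-almost everywhere, and $\mathcal E_M(\pi)\le\Lambda$ for every finite $M\le\liminf M_N$. Integrals of continuous functions of linear growth in $z$ also converge.*

*Proof.* By (2.3), the second moments of $\pi_N$ are bounded. This gives tightness and the last assertion. By lower semicontinuity, $\int F^2d\pi\le\liminf\lambda_NJ_N(z^N)=0$. For fixed $\eta>0$ and large $N$, monotonicity gives $\int q_\eta\,d\pi_N^{\otimes M}\le J_N(z^N)$. Hence $\int q_\eta\,d\pi^{\otimes M}\le\Lambda$, and we let $\eta\downarrow0$. ∎

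We will use three elementary facts. Let $D=\sum_la_l\cdot z_l$ be a linear form in the data, with coefficients depending on the points. First,

$$
|D(\Phi u)|\le A\|u\|_{\mathcal U}\ \text{ for all }u\in\mathcal U\quad\Longrightarrow\quad|D(\mathbf z)|^2\le A^2q(\mathbf x,\mathbf z). \tag{3.1}
$$

Second, the data are independent under $\pi^{\otimes M}$ once the points are given, so

$$
E\big[|D|^2\,\big|\,\mathbf x\big]=|D(\bar z)|^2+\sum_l\operatorname{Var}(a_l\cdot z\mid x_l). \tag{3.2}
$$

Third, let $G$ be a smooth function near $0\in\mathbb R^d$ with values in a Hilbert space. Then

$$
\int_{|h|<\delta}\frac{|G(h)|^2}{|h|^{d+2k}\log(e/|h|)}\,dh<\infty\quad\Longrightarrow\quad G(h)=O(|h|^{k+1}). \tag{3.3}
$$

Otherwise, the first nonzero Taylor term would give $|G(h)|\gtrsim|h|^k$ on an open cone near $0$, and the integral would diverge.

### 3.2. Rigidity

Let $R_n(t)=\sum_{k=0}^nc_kt^k$ be the numerator of the diagonal Padé approximant of $e^t$, where $n\ge1$. Its coefficients are positive, $c_0=1$, $c_1=\frac12$, and

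$$
R_n(-t)e^t-R_n(t)=O(t^{2n+1}).
$$

Let $z_\alpha[h^k]$ denote the combination of entries of $z$ that stands for $(h\cdot\nabla)^k\partial^\alpha u$. For data $z$ at $x$ and $z'$ at $x+h$, put

$$
D_\alpha=\sum_{k=0}^nc_k\big((-1)^kz'_\alpha[h^k]-z_\alpha[h^k]\big).
$$

For (J$_m$), we take $|\alpha|\le1$ and $n=m-|\alpha|$. For (G) and (B), we take interior points, $\alpha=0$ and $n=1$.

**Lemma 3.2.** *If $M_*<\infty$ and $0<|h|\le1$, then*

$$
|D_\alpha|^2\lesssim|h|^{d+4-2|\alpha|}\log(e/|h|)\;q. \tag{3.4}
$$

*Proof.* For (G) and (B), $D_0(\Phi u)$ is the error of the trapezoidal rule, which is $O(|h|^3\|u\|_{C^3})$. Since $d=2$, (3.1) gives the claim.

For (J$_m$), put $\nu'=\min\{\nu,2m\}>m$. Applying $D_\alpha$ to $e^{i\xi\cdot x}$ shows that its squared norm as a functional on $\mathcal U$ is at most

$$
C\int|\xi|^{2|\alpha|}\min\big\{(|h||\xi|)^{4n+2},(|h||\xi|)^{2n}\big\}\,\hat\kappa(\xi)\,d\xi.
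$$

We use (2.1). The region $|\xi|>1/|h|$ contributes $O(|h|^{2\nu'-2|\alpha|})$, because $n+|\alpha|<\nu'$. The remaining region contributes $O(|h|^{2\nu'-2|\alpha|}\log(e/|h|))$, because $4n+2+2|\alpha|\ge4m\ge2\nu'$. Finally, $M_*<\infty$ means that $2\nu'\ge d+4$. ∎

**Proposition 3.3.** *Let $M_*<\infty$, $\pi\in\mathcal P$ and $\mathcal E_{M_*}(\pi)<\infty$. Then $u=\bar z_0|_\Omega$ belongs to $\mathcal W$, and its trace on $\Gamma$ is $\bar z_0|_\Gamma$. For $\pi$-almost every $(x,z)$ with $x\in\Omega$, the entries of $z$ of order at most two equal the corresponding derivatives of $u$ at $x$.*

*Proof.* Fix a compact set $Q\subset\Omega$ and a small $\delta>0$. By (3.4),

$$
\int_{|h|<\delta}\int_Q\frac{E[\,|D_\alpha|^2\mid x,x+h\,]}{|h|^{d+4-2|\alpha|}\log(e/|h|)}\,dx\,dh\lesssim\mathcal E_2(\pi)<\infty. \tag{3.5}
$$

We first use the variance term of (3.2), with $\alpha=0$. For almost every $x$, (3.3) applies with $k=2$ to the polynomial $h\mapsto\sum_jc_j(z-\bar z(x))_0[h^j]$, which takes values in $L^2(\pi(\cdot\mid x))$. Hence $z_\alpha=\bar z_\alpha(x)$ almost everywhere. This holds for $|\alpha|\le2$ in design (J$_m$), and for $|\alpha|\le1$ in (G) and (B).

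Next we use the mean term. For smooth $\varphi$ supported in $Q$, let

$$
G(h)=\int\varphi(x)D_\alpha(\bar z)\,dx=\sum_kc_k\int\big((-1)^k\varphi(x-h)-\varphi(x)\big)\,\bar z_\alpha(x)[h^k]\,dx.
$$

This function is smooth. By (3.5), Cauchy–Schwarz and (3.3), its linear term vanishes. That term is

$$
-\int(h\cdot\nabla\varphi)\,\bar z_\alpha\,dx-\int\varphi\,\bar z_\alpha[h]\,dx.
$$

Thus $\partial_j\bar z_\alpha=\bar z_{\alpha+e_j}$ weakly. This proves the interior assertions for (J$_m$), and gives $u\in H^1(\Omega)$ in all designs. The second-order entries of (G) and (B) are treated in Appendix A.

For the trace, we claim that

$$
\int_\Gamma\int_{\Omega\cap B(y,1)}\frac{|u(x)-\bar z_0(y)|^2}{|x-y|^d}\,dx\,dS(y)<\infty. \tag{3.6}
$$

In (G) and (B), this follows from $|z_0-z_0'|^2\lesssim|x-y|^2q$ and $d=2$. In (J$_m$), we have

$$
|u(x)-\bar z_0(y)|\le|D_0(\bar z)|+C|x-y|\big(|\bar z(x)|+|\bar z(y)|\big).
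$$

The first term is controlled by (3.4). The second is controlled because $\bar z\in L^2(\mu)$ and the integrals of $|x-y|^{2-d}$ over $\Omega$ and over $\Gamma$ are uniformly bounded.

By (3.6), for almost every $y\in\Gamma$, the average of $u$ over $\Omega\cap B(y,r)$ tends to $\bar z_0(y)$ as $r\to0$. These averages also tend to the trace of $u$ almost everywhere [10, Section 5.3]. ∎

### 3.3. Flexibility

In this subsection, $M$ is fixed and the design is (L), (G) or (J$_m$). Let $\mathbb B$ be a closed ball containing $\overline\Omega$ in its interior. Put $\mathcal T=C^{M(m+1)-1}(\mathbb B)$ for the Gaussian kernel and $\mathcal T=H^{\nu+d/2}(\mathbb B)$ for a Matérn kernel. Multiplication is continuous in $\mathcal T$, and restriction maps $\mathcal U$ continuously into $\mathcal T$.

Let $\omega=\kappa(\cdot,0)$ in the Gaussian case and $\omega=e^{-|x|^2}$ otherwise. The products of $\omega$ with polynomials belong to $\mathcal U$ and are dense in $\mathcal T$.

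**Lemma 3.4.** *For every $\varphi\in\mathcal T$ and every list $\mathbf x$ of $M$ points, $q(\mathbf x,\Phi\varphi)\lesssim\|\varphi\|_{\mathcal T}^2$.*

*Proof.* In the Matérn case, extend $\varphi$ to $\mathbb R^d$. In the Gaussian case, let $P$ be the Kergin interpolant of $\varphi/\omega$ at the points of $\mathbf x$, each repeated $m+1$ times. It has degree less than $M(m+1)$ and matches all derivatives of order at most $m$ at these points [15]. By the integral formula of [16], its coefficients are $O(\|\varphi\|_{\mathcal T})$, uniformly in the points. Now use $\omega P$ in the definition of $q$. ∎

The next lemma is the main step in proving that the critical dimension is sharp. Its proof is in Appendix A.

**Lemma 3.5.** *Let $m\ge2$ and $d\ge4m-3$, and let $X_0,\dots,X_n$ be independent and uniform in $\Omega$. There is a random polynomial $P$, of degree bounded in terms of $m$ and $n$, such that $E\|P\|_{\mathcal T}^2<\infty$ and*

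$$
P(x)=\tfrac12|x-X_i|^2+O(|x-X_i|^{m+1})\quad\text{as }x\to X_i,\text{ for every }i.
$$

For $v$ on $\Omega\cup\Gamma$ and $w$ on $\Omega$, define

$$
\|(v,w)\|_*^2=\inf\{\mathcal E_M(z):\ z\text{ is a field with }z_0=v,\ z_\Delta=w\}.
$$

On the space where it is finite, $\|\cdot\|_*$ is a quotient of a Hilbertian seminorm. It therefore comes from a symmetric bilinear form $\langle\cdot,\cdot\rangle_*$. Write $\hat\varphi=(\varphi,\Delta\varphi)$. By (2.3) and Lemma 3.4,

$$
\|v\|_{L^2(\mu)}\lesssim\|(v,w)\|_*,\qquad\|\hat\varphi\|_*\lesssim\|\varphi\|_{\mathcal T}. \tag{3.7}
$$

Below the threshold, the stored Laplacian can be changed at finite cost without changing the stored values.

**Proposition 3.6.** *Let $M<M_*$ and let $Q\subset\Omega$ be compact. Then $\|(0,w)\|_*\le C_Q\|w\|_{\mathcal T}$ for every $w\in\mathcal T$ supported in $Q$.*

The proof is in Appendix A.

### 3.4. Convergence

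**Theorem 3.7.** *Suppose that Assumption 1 holds and $\liminf M_N\ge M_*$. Almost surely, every sequence with $\sup_NJ_N(z^N)<\infty$ satisfies $\operatorname{err}_N(z^N)\to0$. In particular, this holds for minimizers. The stored derivatives of order at most two converge in the same sense at interior points.*

*Proof.* Let $\pi$ be any subsequential limit given by Lemma 3.1. If $M_*<\infty$, Proposition 3.3 produces a function $u\in\mathcal W$. Since $F=0$ holds $\pi$-almost everywhere, $u$ solves (2.2).

If $M_*=\infty$, we adapt the compactness argument of [8]. Let $(X_l,Z_l)_{l\ge1}$ be independent with law $\pi$. The cost $q$ of the first $M$ pairs increases with $M$ and has bounded expectation, so it is almost surely bounded. The sequence is also almost surely dense in the support of $\pi$. Fix a realization with both properties. A weak limit $u\in\mathcal U$ of its minimum-norm interpolants satisfies $\Phi_{X_l}u=Z_l$ for all $l$. By continuity, $z=\Phi_xu$ on the support of $\pi$, so again $u$ solves (2.2).

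In both cases, Assumption 1 gives $u=u^*$ in $\Omega$. Hence $\int|z_0-u^*(x)|\,d\pi=0$, and likewise for the interior derivatives. The last assertion of Lemma 3.1 completes the proof. ∎

For the converse, take $\Gamma=\partial\Omega$ and

$$
-\Delta u+u^3=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega, \tag{3.8}
$$

with $f$ and $g$ generated by some $u^*\in\mathcal U$. Assumption 1 holds: subtract the equations for two solutions and test with their difference.

**Theorem 3.8.** *Consider (3.8) with design (L), (G) or (J$_m$), and fix $M<M_*$. There is a nonzero continuous polynomial $p:\mathcal U\to\mathbb R$, of degree at most three, with the following property. If $p(u^*)\ne0$, then there is $c>0$ such that, almost surely,*

$$
\liminf_{N\to\infty}\operatorname{err}_N(z^N)\ge c
$$

*for all $\lambda_N,\eta_N\to0$ and all minimizers $z^N$ of $J_N$ with batch size $M$.*

*Proof.* For $v\in C_c^\infty(\Omega)$, the pair $(v,0)=\hat v-(0,\Delta v)$ has finite norm. By (3.7) and Proposition 3.6,

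$$
p_v(u)=\langle\hat u,(v,0)\rangle_*+3\langle\hat u,(0,u^2v)\rangle_*
$$

is a continuous polynomial on $\mathcal U$.

Suppose that $p_v\equiv0$ for every $v$. Then its linear and cubic parts vanish separately. Take $u=\omega P$, where $P$ is a polynomial that is positive on $\overline\Omega$. As $v$ varies, $u^2v$ ranges over all of $C_c^\infty(\Omega)$. Thus

$$
\langle\hat u,(v,w)\rangle_*=0\quad\text{for all }v,w\in C_c^\infty(\Omega). \tag{3.9}
$$

Such functions $u$ span a dense subspace of $\mathcal T$, so (3.9) holds for every $u\in\mathcal T$. Taking $u=v\ne0$ and $w=\Delta v$ contradicts (3.7). We may therefore fix $v$ with $p:=p_v\not\equiv0$.

Let $p(u^*)\ne0$. The pairs

$$
\big(u^*+tv,\ \Delta u^*+(u^*+tv)^3-(u^*)^3\big),\qquad t\in\mathbb R,
$$

have zero residual in $\Omega$ and on $\Gamma$. Their squared norms are $\|\hat u^*\|_*^2+2t\,p(u^*)+O(t^2)$. Hence there is a field $z$ with zero residual and

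$$
\Lambda:=\mathcal E_M(z)<\|\hat u^*\|_*^2.
$$

Test $J_N$ with the vector $(z(x_i))_{i\le N}$. Use $q_\eta\le q$, and complete the distinct indices of each batch at random to a set of size $M$. This gives

$$
\min J_N\le\binom NM^{-1}\sum_{|I|=M}q(x_I,z(x_I)).
$$

The right side is a U-statistic with an integrable kernel, so it tends to $\Lambda$ almost surely [14]. By Lemma 3.1, every subsequential limit of the minimizers belongs to

$$
\mathcal K=\{\pi\in\mathcal P:\ F=0\ \pi\text{-a.e.},\ \mathcal E_M(\pi)\le\Lambda\}.
$$

This set has bounded second moments and is closed, by lower semicontinuity. It is therefore compact, and $\pi\mapsto\int|z_0-u^*(x)|\,d\pi$ is continuous on it.

If this function vanished at some $\pi\in\mathcal K$, the equation would give $(\bar z_0,\bar z_\Delta)=\hat u^*$. Then $\|\hat u^*\|_*^2\le\mathcal E_M(\bar z)\le\Lambda$, a contradiction. Its minimum over $\mathcal K$ is the required $c$. ∎

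**Corollary 3.9.** *For (3.8) with design (L), (G) or (J$_m$), and for all $u^*$ in a dense $G_\delta$ subset of $\mathcal U$, the minimizers satisfy $\operatorname{err}_N\to0$ almost surely if and only if $\liminf M_N\ge M_*$.*

*Proof.* For each $M<M_*$, the set $\{p\ne0\}$ is open and dense. Intersect these sets. If $\liminf M_N<M_*$, some $M<M_*$ occurs infinitely often, and Theorem 3.8 applies along that subsequence. The converse is Theorem 3.7. ∎

**Remark 3.10.** For $-\Delta u+bu=f$ with $b\ge0$, the proof works with $p_v(u)=\langle\hat u,(v,bv)\rangle_*$. If these forms all vanished for two values of $b$, we would obtain (3.9). So Corollary 3.9 holds for all $b\ge0$ outside a countable set. By Remark 2.1, it then describes the limit of the iterates themselves.

## 4. The Two Test Equations

### 4.1. The Nonlinear Elliptic PDE

The first example of [17] is (3.8) on a square, with a Gaussian kernel. With the standard design (L), every fixed uniform batch size leaves a positive error for generic data. Adding the gradient makes three points sufficient, and storing the Hessian too makes two points sufficient. In both cases, the covariance matrices have size at most $12\times12$, whatever $N$ is. The added entries leave the full-batch solution unchanged, because there they are unconstrained slack variables.

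With a Gaussian kernel, pairs carrying Hessians suffice exactly when $d\le4$. In any dimension, pairs suffice once $m\ge1+d/4$.

The experiments in [17] use batches of neighboring points, while its analysis uses uniform batches. Theorem 3.8 concerns the latter and does not conflict with those experiments.

### 4.2. Burgers' Equation

Let $\Omega=(0,1)\times(-1,1)$ with coordinates $(t,x)$, and let $\Gamma$ be its parabolic boundary. Consider $u_t+uu_x-\varepsilon u_{xx}=0$ with $\varepsilon>0$, using design (B).

Functions in $\mathcal W$ belong to $C([0,1];H^1(-1,1))$ and are therefore bounded. The difference $w$ of two solutions $u,\tilde u\in\mathcal W$ satisfies

$$
\frac12\frac d{dt}\|w\|_{L^2}^2+\varepsilon\|w_x\|_{L^2}^2=\frac12\int(u+\tilde u)ww_x\,dx\le\varepsilon\|w_x\|_{L^2}^2+C\|w\|_{L^2}^2.
$$

Gronwall's inequality gives uniqueness. By Theorem 3.7, batches of two suffice whenever $u^*\in\mathcal U$, and no extra derivatives are needed. This covers the initial value $-\sin\pi x$ with zero lateral data and any Matérn kernel with $\nu>4$, since that solution is smooth on $\overline\Omega$.

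For $M=1$, the objective separates over the points, and its minimizer is zero at every interior point. Thus $M_*=2$ is sharp for every nonzero solution.

## 5. Conclusions

For the designs studied here, the smallest uniform batch that solves the PDE is two, three or unbounded. It is determined by the dimension, the kernel and the stored derivatives. Our results concern consistency: they give no rate in $N$ and no bound on the number of iterations. Since the informative batches are rare, that number may be large, and sampling close pairs more often is a natural next step. For nonlinear equations, it also remains open whether the iteration always reaches a bounded objective value.

## Appendix A. Proofs of Results

**End of the proof of Proposition 3.3.** In designs (B) and (G), we already know that the entries of order at most one equal $u$ and $\nabla u$. Fix a compact set $Q\subset\Omega$ and a smooth $\varphi$ supported in $Q$.

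*Design (B).* Write $z_2$ and $z_{22}$ for the entries standing for $\partial_2u$ and $\partial_2^2u$. For points $x$ and $x+h$, put

$$
D=z_2'-z_2-\tfrac12h_2(z_{22}'+z_{22}).
$$

For $\psi\in\mathcal U$, we have $|D(\Phi\psi)|\lesssim(|h_1|+|h_2|^3)\|\psi\|_{C^4}$. On the cusp $\mathcal C=\{|h_1|\le|h_2|^3,\ |h|<\delta\}$, (3.1) therefore gives

$$
\int_{\mathcal C}\int_QE\big[\,|D/h_2|^2\,\big|\,x,x+h\,\big]\,dx\,\frac{dh}{h_2^4}<\infty,\qquad\text{whereas}\qquad\int_{\mathcal C}\frac{dh}{h_2^4}=\infty.
$$

By (3.2), the variance of $z_{22}$ vanishes almost everywhere. As $h\to0$ in $\mathcal C$,

$$
\frac1{h_2}\int\varphi\,D(\bar z)\,dx\longrightarrow-\int(\bar z_2\,\partial_2\varphi+\bar z_{22}\,\varphi)\,dx.
$$

This limit must vanish, so $\bar z_{22}=\partial_2^2u$.

*Design (G).* Consider a nondegenerate, nonequilateral triangle with vertices $y_0=0,y_1,y_2$. A cubic whose value and gradient vanish at the vertices vanishes on all three sides. It is therefore a multiple of the product of the barycentric coordinates. Its Laplacians at the vertices are proportional to the cotangents of the angles, so they cannot all equal one. By duality, there is a functional

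$$
\ell(\psi)=\sum_{l=0}^2\big(a_l\psi(y_l)+b_l\cdot\nabla\psi(y_l)+s_l\Delta\psi(y_l)\big),\qquad\sum_ls_l=1,
$$

which annihilates all polynomials of degree at most three. For data at the points $x+ry_l$, let

$$
D_r=\sum_l\big(a_lz_{l,0}+r\,b_l\cdot z_{l,\nabla}+r^2s_lz_{l,\Delta}\big),
$$

where $z_\nabla$ is the stored gradient. Taylor's formula and (3.1) give $|D_r|^2\le C_yr^8q$.

Lebesgue measure on $\mathbb R^4$ is $r^3\,dr\,dy$, with $y=(y_1,y_2)$ on the unit sphere. Since $\mathcal E_3(\pi)<\infty$, Fubini's theorem lets us fix an admissible $y$ such that

$$
\int_0^\delta\int_QE\big[\,|D_r/r^2|^2\,\big|\,\mathbf x\,\big]\,dx\,\frac{dr}r<\infty.
$$

Some $s_l$ is nonzero, so (3.2) shows that the variance of $z_\Delta$ vanishes almost everywhere in the interior of $Q$. In the sense of distributions,

$$
\int\varphi\,D_r(\bar z)\,dx=\int u(x)\,\ell\big(\varphi(x-r\,\cdot)\big)\,dx+r^2\sum_ls_l\big\langle\bar z_\Delta-\Delta u,\ \varphi(\cdot-ry_l)\big\rangle.
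$$

The first term is $O(r^4)$. After division by $r^2$, the right side tends to $\langle\bar z_\Delta-\Delta u,\varphi\rangle$. This limit must vanish, so $\bar z_\Delta=\Delta u$. ∎

**Proof of Lemma 3.5.** By adding independent points, we may assume $n\ge2$. Put $a=2m-1$, so that $a\ge3$ and $d\ge2a-1$. Let $\Theta$ be the univariate polynomial of degree at most $a$ with $\Theta(t)=1+O(t^{m-1})$ at $0$ and $\Theta(t)=O((t-1)^{m+1})$ at $1$. All norms below are those of $\mathcal T$.

*Step 1: one point.* Fix $i$. List the vectors $X_j-X_i$, $j\ne i$, as $y_1,\dots,y_n$, with lengths $r_1\le\dots\le r_n$. The polynomial

$$
\tfrac12|x-X_i|^2\prod_{l=1}^n\Theta\big((x-X_i)\cdot y_l/r_l^2\big) \tag{A.1}
$$

has the required expansion at $X_i$, and its derivatives of order at most $m$ vanish at the other points. Its norm is $O(\prod_lr_l^{-a})$.

For a second construction, split $1,\dots,n$ into consecutive blocks $G$ of three indices, the last possibly shorter. Let $r_G$ be the least $r_l$ in the block. Let $\sigma_G$ be the least singular value of the matrix with columns $y_l/r_l$, $l\in G$. There is a vector $b_G$ with $b_G\cdot y_l=1$ for $l\in G$ and $|b_G|\le\sqrt3/(\sigma_Gr_G)$. Replace the product in (A.1) by $\prod_G\Theta(b_G\cdot(x-X_i))$. The interpolation properties are unchanged, and the norm is $O(A_i)$, where we define

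$$
A_i=\prod_G(\sigma_Gr_G)^{-a},\qquad B_i=\frac{r_1}{r_2}\prod_{l=1}^nr_l^{-a}.
$$

*Step 2: an isolated pair.* Suppose that $r_1\le\epsilon r_2$, where $\epsilon\le\frac13$ is a small constant, and put $X_{i'}=X_i+y_1$. We treat $X_i$ and $X_{i'}$ together at cost $O(B_i)$.

Write $x=\frac12(X_i+X_{i'})+r_1s$. The two points become $s=\mp e/2$, with $e=y_1/r_1$. Let $\chi$ be the product in (A.1) with the factor $l=1$ omitted. As a polynomial in $s$, $\chi-1$ has coefficients $O(r_1/r_2)$. We choose $\epsilon$ so that $\chi\ge\frac12$ at both points.

Arbitrary derivatives of order at most $m$ at $\pm e/2$ can be interpolated by a polynomial of degree at most $2m+1$, with coefficients bounded by a constant times the data. To see this, expand in the coordinates orthogonal to $e$. The coefficient of a monomial of degree $j\le m$ is obtained by univariate Hermite interpolation, of degree at most $2(m-j)+1$.

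Let $P_0$ interpolate $\frac12|s\mp e/2|^2$ at $\pm e/2$ in this way. These data are invariant under $s\mapsto-s$. We may thus replace $P_0$ by its even part, which has degree at most $2m$. Next, choose $P_1$ of degree at most $2m+1$, with coefficients $O(r_1/r_2)$, so that $P_0+P_1$ interpolates $\frac12|s\mp e/2|^2/\chi$.

The polynomial $r_1^2(P_0+P_1)\chi$ has the required expansions at $X_i$ and $X_{i'}$. Its derivatives of order at most $m$ vanish at the other points. As a function of $x$, its norm is at most

$$
Cr_1^2\Big(r_1^{-2m}+\frac{r_1}{r_2}r_1^{-2m-1}\Big)\prod_{l\ge2}r_l^{-a}\lesssim B_i.
$$

*Step 3: assembly.* The points of an isolated pair are mutual nearest neighbors, so distinct isolated pairs are disjoint. Their distances to any third point are comparable, so $B_i$ and $B_{i'}$ are comparable. For each pair, use the cheaper of Step 2 and the sum of the two block constructions. The cost is at most

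$$
C\min\{B_i,A_i+A_{i'}\}\lesssim\min\{A_i,B_i\}+\min\{A_{i'},B_{i'}\}.
$$

For an index in no pair, $r_1>\epsilon r_2$, so (A.1) has norm $O(B_i)$. Use the cheaper construction of Step 1. The sum $P$ of all these polynomials has the required expansions, and

$$
\|P\|\lesssim\sum_i\min\{A_i,B_i\}.
$$

*Step 4: integration.* We use $\min\{A_i,B_i\}^2\le A_i^{4/5}B_i^{6/5}$. Given $X_i$, the vectors $y_l$ have a bounded joint density on a product of balls of radius $R=\operatorname{diam}\Omega$. We integrate in polar coordinates.

If $\sigma_G<\tau$, one direction in the block is within $\sqrt3\,\tau$ of the span of the others. This event has angular measure $O(\tau^{d-2})$. Since $4a/5<a\le d-2$, the angular integral of $\prod_G\sigma_G^{-4/5\cdot a}$ is finite. The radial integral is

$$
\int_{0<r_1\le\dots\le r_n\le R}\ \prod_lr_l^{t_l}\,\frac{dr_l}{r_l},
$$

where

$$
t_1=d-2a+\tfrac65\ge\tfrac15,\qquad t_2=d-\tfrac65a-\tfrac65\ge\tfrac15.
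$$

For $l\ge3$, we have $t_l=d-2a\ge-1$ if $l\equiv1\pmod3$, and $t_l=d-\frac65a\ge\frac75$ otherwise. All partial sums $t_1+\dots+t_l$ are therefore positive. Integrating successively in $r_1,r_2,\dots,r_n$ gives a finite value. ∎

**Proof of Proposition 3.6.** Let $X_1,\dots,X_M$ be independent with law $\mu$. They are almost surely distinct.

*Designs (J$_m$) and (G).* Condition on which points are interior. It suffices to find $P\in\mathcal T$ with $E\|P\|_{\mathcal T}^2<\infty$ and $\Phi_{X_i}P=\Phi_{X_i}(\frac12|\cdot-X_i|^2)$ at each interior point. Indeed, by the Leibniz rule, $wP/d$ then interpolates the field

$$
z(x)=\Phi_x\big(w\,|\cdot-x|^2/(2d)\big)
$$

on the whole batch. This field has $z_0=0$ and $z_\Delta=w$, and Lemma 3.4 bounds its energy. The following cases cover all $M<M_*$.

- If there is only one interior point, take $P=\frac12|x-X_i|^2$. If there is none, take $P=0$.
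- For (G) with two interior points, take $P=(e\cdot(x-X_1))^2$, where $e$ is a unit vector orthogonal to $X_2-X_1$.
- For (J$_m$) with $d>4m-4$, use Lemma 3.5.
- For (J$_m$) with $d>2\nu-4$, let $r_i$ be the minimum of $1$ and the distance from $X_i$ to the nearest other interior point. Take $P=\sum_ir_i^2\psi((x-X_i)/r_i)$, where $\psi\in C_c^\infty(B(0,\frac12))$ equals $\frac12|x|^2$ near $0$. Scaling gives $\|P\|_{\mathcal T}\lesssim\sum_ir_i^{2-\nu}$. This is square integrable because $2\nu-4<d$.

*Design (L), $d\ge3$.* There is a unit vector $e_1$ with $|e_1\cdot(X_i-X_l)|\ge c_M|X_i-X_l|$ for all $i\ne l$, since for small $c_M$ the excluded bands do not cover the sphere. Complete it to an orthonormal triple $e_1,e_2,e_3$, and put $\zeta(x)=(e_1+\mathrm ie_2)\cdot x$. Define

$$
P(x)=\operatorname{Re}\sum_i\frac{w(X_i)}2\big(e_3\cdot(x-X_i)\big)^2\prod_{l\ne i}\frac{\zeta(x-X_l)}{\zeta(X_i-X_l)}.
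$$

Each product is harmonic and constant in the direction $e_3$. Hence $P(X_l)=0$ and $\Delta P(X_l)=w(X_l)$ for all $l$. By independence,

$$
E\|P\|_{\mathcal T}^2\lesssim\|w\|_\infty^2\Big(\sup_{x\in Q}\int\frac{d\mu(y)}{|x-y|^2}\Big)^{M-1}\le C_Q\|w\|_{\mathcal T}^2.
$$

*Design (L), $d=2$.* Here the last integral diverges, and we need cancellation between the points. By a partition of unity, assume that $Q$ is a closed square in $\Omega$. Identify $\mathbb R^2$ with $\mathbb C$.

Suppose first that $\int w=0$. Let $W(x_2)=\int w\,dx_1$, and let $b(x_1)$ be a smooth bump of integral one on the first side of $Q$. Put

$$
V_1=\int_{-\infty}^{x_1}(w-bW),\qquad V_2=b(x_1)\int_{-\infty}^{x_2}W.
$$

Then $V=V_1+\mathrm iV_2$ is supported in $Q$, has divergence $w$, and satisfies $\|V\|_\infty\lesssim\|w\|_\infty$. The potential $\varphi=\frac1{2\pi}\log|\cdot|*w$ satisfies $\Delta\varphi=w$, $\|\varphi\|_{\mathcal T}\lesssim\|w\|_{\mathcal T}$, and

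$$
\varphi(x)=\frac1{2\pi}\operatorname{Re}\int_Q\frac{V(\zeta)}{x-\zeta}\,dA(\zeta).
$$

Let $\Pi(x)=\prod_l(x-X_l)$, and define

$$
P(x)=\frac1{2\pi}\operatorname{Re}\int_QV(\zeta)\,\frac{\Pi(\zeta)-\Pi(x)}{(x-\zeta)\,\Pi(\zeta)}\,dA(\zeta).
$$

This is a harmonic polynomial of degree less than $M$, and $P(X_l)=\varphi(X_l)$ for all $l$. Moreover, $\|P\|_{\mathcal T}\lesssim\|w\|_\infty\int_Q|\Pi|^{-1}dA$. By independence,

$$
E\|P\|_{\mathcal T}^2\lesssim\|w\|_\infty^2\int_Q\int_Q\Big(\int\frac{d\mu(y)}{|\zeta-y|\,|\zeta'-y|}\Big)^MdA(\zeta)\,dA(\zeta').
$$

The inner integral is $O(1+|\log|\zeta-\zeta'||)$, and every power of this function is integrable. The function $\varphi-P$ interpolates the field $(0,w)$, so Lemma 3.4 gives the bound.

For general $w$, choose smooth bumps $b_0,\dots,b_M$ of integral one with disjoint supports in $Q$, and put $w_j=w-b_j\int w$. At least one support contains no batch point, and for that $j$ the fields $(0,w)$ and $(0,w_j)$ agree on the batch. Hence $\mathcal E_M((0,w))\le\sum_j\mathcal E_M((0,w_j))\le C_Q\|w\|_{\mathcal T}^2$. ∎
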